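# Expectile Periodogram at Extreme Levels: A Sharp Threshold for Fisher's Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far into the tail Fisher's test can be used with the expectile periodogram (EP) of Chen, Li, Zhu and Gao. The data are i.i.d., with more than two moments and an upper tail satisfying the von Mises condition with index $\gamma<1/2$. The level $\alpha$ tends to one, and $k$ is the expected number of observations above the $\alpha$-expectile. Any fixed number of EP ordinates keep their chi-square limit whenever $k\to\infty$, but Fisher's test needs more. In the range $k/\log n\to\infty$, and for every index except one value $\gamma_*\approx-0.882$, we obtain the null distribution of Fisher's statistic and a necessary and sufficient condition for correct asymptotic size. For $\gamma<1/4$, the condition is $k/(\log n)^2\to\infty$, and an explicitly shifted Gumbel law appears at the boundary. Below the threshold, the size tends to zero if $\gamma>\gamma_*$ and to one if $\gamma<\gamma_*$. For Gaussian white noise with $n(1-\alpha)\to\infty$, the size is correct if and only if $n(1-\alpha)/\log n\to\infty$. For uniform white noise, there are levels at which the chi-square limits hold and yet a periodicity is reported with probability tending to one.

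## 1. Introduction

The largest ordinate of the ordinary periodogram (PG) is the classical statistic for detecting a hidden periodicity. Fisher (1929) divided it by the sum of all ordinates and found the exact distribution of this ratio for Gaussian white noise. In large samples, normality is not needed. Davis and Mikosch (1999) obtained a Gumbel limit for the largest ordinate of i.i.d. data with more than two moments. Lin and Liu (2009) weakened the moment condition and covered nonlinear processes, and Cerovecki et al. (2022) treated functional data. These results concern the linear Fourier transform of a fixed process.

Other periodograms arise when least squares is replaced in the trigonometric regression that defines the PG. Li (2012) used quantile regression. Chen et al. (2024) used the expectile regression (ER) of Newey and Powell (1987), which gives the expectile periodogram (EP). They proved a chi-square limit at a fixed level and a fixed number of frequencies. They also inserted the EP into Fisher's statistic, reported detection rates that rise with the level, and left the behavior at extreme levels as an open question. The later Fisher-type test of Chen and Song (2026), for the asymmetric Huber periodogram, is likewise justified for a fixed level and a fixed number of frequencies.

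Levels tending to one are familiar in extreme value theory. Sample expectiles at such levels were studied by Daouia et al. (2018) for heavy tails and by Daouia et al. (2024) for short tails. In the frequency domain, Mikosch and Zhao (2014) obtained exponential limits for the periodogram of exceedance indicators at finitely many frequencies. Fisher's statistic requires a different analysis, because it depends on events of probability about $1/n$ at each frequency. When exceedances are few, the nonlinear terms of the ER estimator change these probabilities.

We determine this change under a von Mises condition, when the expected number $k$ of exceedances grows faster than $\log n$. Apart from one exceptional tail index, correct size requires $k/(\log n)^2\to\infty$. This lower bound is sufficient when the index is below $1/4$, and we give the exact condition for indices in $[1/4,1/2)$. To our knowledge, no limit theorem for the largest ordinate of a regression periodogram at extreme levels was previously available. Section 2 defines the statistic. Section 3 states the asymptotic results, and Section 4 applies them to Gaussian, uniform and Student noise. Section 5 concludes. All proofs are in the appendix.

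## 2. Expectile Periodogram and Fisher's Test

### 2.1 Expectile Periodogram

Let $y_1,\ldots,y_n$ be i.i.d. with distribution function $F$. Put $q:=\lfloor (n-1)/2\rfloor$ and $\omega_\nu:=2\pi\nu/n$ for $\nu=1,\ldots,q$. For $\alpha\in(1/2,1)$, the expectile loss is
$$\rho_\alpha(u):=(2\alpha-1)u_+^2+(1-\alpha)u^2,\qquad u_+:=\max(u,0).$$
The expectile $\mu$ minimizes $\mathrm E\rho_\alpha(y_1-\mu)$, and the sample expectile $\hat\mu$ minimizes $\sum_t\rho_\alpha(y_t-\hat\mu)$. Let $(\hat\beta_1,\hat\beta_2,\hat\beta_3)$ minimize
$$\sum_{t=1}^n\rho_\alpha\{y_t-\beta_1-\beta_2\cos(\omega_\nu t)-\beta_3\sin(\omega_\nu t)\}.$$
Then $\mathrm{EP}_n(\omega_\nu,\alpha):=n(\hat\beta_2^2+\hat\beta_3^2)/4$. For i.i.d. data, the expectile spectrum is the constant
$$g(\alpha):=\frac{\mathrm{Var}\{\dot\rho_\alpha(y_1-\mu)\}}{4\{\alpha(1-F(\mu))+(1-\alpha)F(\mu)\}^2}.$$

### 2.2 Fisher's Test

With $L:=\log q$, the standardized Fisher statistic is
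$$G_n:=\frac{\max_{\nu\le q}\mathrm{EP}_n(\omega_\nu,\alpha)}{q^{-1}\sum_{\nu\le q}\mathrm{EP}_n(\omega_\nu,\alpha)}-L.$$
Fix a nominal size $\pi_0\in(0,1)$. Fisher's test rejects when $G_n$ exceeds the critical value that would be exact for independent exponential ordinates with a common mean. This value converges to $-\log\{-\log(1-\pi_0)\}$. We write $\pi_n$ for the actual rejection probability and $G$ for a variable with the Gumbel distribution $\exp(-e^{-z})$.

## 3. Asymptotic Analysis

### 3.1 Large Sample Theory

Let $\alpha=\alpha_n\to1$, and define $k:=n\{1-F(\mu)\}$. Levels tending to zero are covered by changing the sign of the data. We use the following conditions.

- **C1.** The $y_t$ are i.i.d., $F$ is continuous, and $\mathrm E|y_1|^{2+\delta}<\infty$ for some $\delta>0$.
- **C2.** On a left neighborhood of its upper endpoint $y^*\le\infty$, $F$ is twice differentiable with $F'>0$. The function $s(y):=\{1-F(y)\}/F'(y)$ satisfies $s'(y)\to\gamma\in(-\infty,1/2)$ as $y\uparrow y^*$.
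- **C3.** $k/\log n\to\infty$.

C2 is the von Mises condition, and $\gamma$ is the extreme value index (de Haan and Ferreira, 2006, Section 1.1).

**Theorem 1** (Finitely Many Frequencies). *Suppose C1 and C2 hold, $\alpha\to1$ and $k\to\infty$. Fix $\ell$, and let $\nu_1,\ldots,\nu_\ell\in\{1,\ldots,q\}$ be distinct indices, which may depend on $n$. Then the ratios $\mathrm{EP}_n(\omega_{\nu_l},\alpha)/g(\alpha)$, $l\le\ell$, converge jointly to independent $\frac12\chi^2_2$ variables.*

For white noise, the limit theorem of Chen et al. (2024) therefore holds however slowly $k$ grows.

### 3.2 Distribution of Fisher's Statistic

Put $h:=\sqrt{L/k}$ and $\Lambda:=L^2/k$. With $I_0$ the modified Bessel function, define
$$p_t:=\frac{2\sqrt L\,(y_t-\hat\mu)_+}{\{\sum_j(y_j-\hat\mu)_+^2\}^{1/2}},\qquad D_n:=\sum_{t=1}^n\Big\{\frac{p_t^2}{4}-\log I_0(p_t)\Big\}\ge0 .$$
Define also
$$\Delta_0(\gamma):=\begin{cases}\dfrac{2(4\gamma^2+\gamma-1)}{(1-\gamma)(1-2\gamma)},&\gamma\le0,\\[3mm]\dfrac{(1-\gamma)(4\gamma^2+\gamma-2)}{1-2\gamma},&0<\gamma<1/2,\end{cases}$$
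$$\Delta(\gamma):=\Delta_0(\gamma)-\frac{3(1-\gamma)(1-2\gamma)}{2(1-3\gamma)(1-4\gamma)},\qquad\gamma<1/4 .$$
Both functions are negative for $\gamma\ge0$. For $\gamma\le0$,
$$\Delta(\gamma)=\frac{180\gamma^4-28\gamma^3-99\gamma^2+50\gamma-7}{2(1-\gamma)(1-2\gamma)(1-3\gamma)(1-4\gamma)}.$$
By Descartes' rule of signs, the numerator has exactly one negative root, $\gamma_*\approx-0.882$. Thus $\Delta>0$ below $\gamma_*$ and $\Delta<0$ above it.

**Theorem 2** (Fisher's Statistic). *Suppose C1–C3 hold, $\alpha\to1$ and $\gamma\ne\gamma_*$. Let $B_n:=\Delta_0(\gamma)\Lambda-D_n$. Then, for every $z\in\mathbb R$,*
$$\Pr(G_n\le z)-\mathrm E\exp(-e^{B_n-z})\to0 .$$
*If $\gamma<1/4$, then $B_n=\{\Delta(\gamma)+o_P(1)\}\Lambda$.*

The shift has two sources. The term $-D_n$ comes from the linear part of the estimator, which behaves like a planar random walk with about $k$ steps. It is a weighted analogue of the correction to Rayleigh's test given by Greenwood and Durand (1955), and it is never positive. The term $\Delta_0\Lambda$ comes from the nonlinearity of ER, and it can reverse the sign of the shift.

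### 3.3 Size of Fisher's Test

The threshold is described by the nonrandom quantity
$$J_n:=n\,\mathrm E\min\Big\{1,\Big(\frac{h\,(y_1-\mu)_+}{s(\mu)}\Big)^4\Big\}.$$

**Theorem 3** (Sharp Threshold). *Under the assumptions of Theorem 2, the following statements hold.*

1. *The conditions $J_n\to0$, $G_n\xrightarrow{D}G$ and $\pi_n\to\pi_0$ are equivalent. Each implies $k/(\log n)^2\to\infty$.*
2. *If $J_n\to\infty$, then $\pi_n\to0$ for $\gamma>\gamma_*$, and $\pi_n\to1$ for $\gamma<\gamma_*$.*
3. *If $\gamma<1/4$, then $J_n\asymp(\log n)^2/k$. If also $(\log n)^2/k\to c\in[0,\infty)$, then*
$$G_n\xrightarrow{D}G+c\,\Delta(\gamma),\qquad\pi_n\to1-(1-\pi_0)^{\exp\{c\Delta(\gamma)\}}.$$

## 4. Examples

### 4.1 Gaussian White Noise

This is the null hypothesis stated by Chen et al. (2024). Here $\gamma=0$ and $\Delta(0)=-7/2$. Since $s(\mu)\sim1/\mu$, equation (2) in the appendix gives
$$k\sim2n(1-\alpha)\log\{1/(1-\alpha)\}.$$
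Hence C3 is exactly the usual intermediate-level condition $n(1-\alpha)\to\infty$. In this range, if $n(1-\alpha)/\log n\to c\in[0,\infty]$, then
$$\pi_n\to1-(1-\pi_0)^{\exp\{-7/(4c)\}}.$$
The limit is $0$ for $c=0$, and it equals $\pi_0$ only for $c=\infty$.

**Table 1.** Limiting size of the nominal 5% test for Gaussian white noise, computed from the formula above.

| $c$ | 0 | 0.5 | 1 | 2 | 5 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Size | 0 | 0.0015 | 0.0089 | 0.0212 | 0.0355 | 0.0459 | 0.05 |

**Remark 1:** If $n(1-\alpha)/\log n$ stays away from zero, Theorem 3 shows that using $G_n+7L^2/(2k)$ restores the nominal asymptotic size.

### 4.2 Uniform White Noise

For the uniform distribution, $\gamma=-1$, $\Delta(-1)=13/60$ and $k\sim n\sqrt{1-\alpha}$. Under C3, the size is correct if and only if $n^2(1-\alpha)/(\log n)^4\to\infty$.

Now take $1-\alpha=(\log n)^3/n^2$, so that $k\sim(\log n)^{3/2}$. By Theorem 1, any fixed number of standardized ordinates are asymptotically independent and exponential. By Theorem 3, Fisher's test nevertheless reports a periodicity with probability tending to one, for every nominal size.

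### 4.3 Student White Noise

For Student's distribution with $d>2$ degrees of freedom, $\gamma=1/d$ and $k\sim(d-1)n(1-\alpha)$. Moreover, $n\Pr\{y_1>\mu+s(\mu)x\}\asymp k(1+x)^{-d}$ uniformly in $x\ge0$. Hence $J_n$ has order $kh^4$ for $d>4$, order $kh^4\log(1/h)$ for $d=4$, and order $kh^d$ for $d<4$. Under C3, the size is correct if and only if
$$n(1-\alpha)\gg\begin{cases}(\log n)^2,&d>4,\\(\log n)^2\log\log n,&d=4,\\(\log n)^{d/(d-2)},&2<d<4.\end{cases}$$

## 5. Conclusion

For white noise satisfying C1 and C2, the chi-square theory of the EP extends to all extreme levels with a diverging number of exceedances. Fisher's test does not extend as far. Under C3 and for $\gamma\ne\gamma_*$, we have found the exact boundary of its validity and the direction of the error beyond it.

We have not determined the behavior of the test when $k=O(\log n)$, $\gamma=\gamma_*$ or $\gamma\ge1/2$. Serially dependent noise, for which exceedances may cluster, also remains open.

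## Appendix A

The letters $c,C$ denote positive constants independent of $n$. We decrease $\delta$ so that $\delta\le1/4$ and $(2+\delta)\gamma<1$. Note that $L=kh^2$ and $\Lambda=kh^4$.

### A.1 Preliminary Lemmas and Proofs

Put $s:=s(\mu)$ and $X_t:=(y_t-\mu)/s$. Then
$$\Phi_n(x):=n\Pr(X_1>x)=k\exp\Big\{-\int_0^x\frac{s}{s(\mu+sz)}\,dz\Big\}.$$
By C2, $s(\mu+sz)/s\to1+\gamma z$. For any $\gamma'>\gamma_+$ and large $n$, this ratio is at most $1+\gamma'z$ for $z\ge0$. Differentiation gives
$$\Phi_n'(x)=-k\{1+o(1)\},\qquad\Phi_n''(x)=k\{1+\gamma+o(1)\}\qquad(n\to\infty,\ x\to0).\tag{1}$$
By dominated convergence, $\mathrm E(X_1^p\mid X_1>0)$ has a finite limit $m_p$ whenever $p>0$ and $p\gamma<1$. For integer $p$, $m_p=p!/\prod_{j=1}^p(1-j\gamma)$. Condition C2 also gives $s/(\mu-\mathrm Ey_1)\to\gamma_+$.

Define
$$\kappa_n:=\frac{n(1-\alpha)}{(2\alpha-1)k},\qquad\psi(x):=x_++\frac{\kappa_nk}{n}x .$$
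The normal equation for $\mu$ is $\mathrm E\psi(X_1)=0$, so
$$\kappa_n=\frac{s\,\mathrm E(X_1\mid X_1>0)}{\mu-\mathrm Ey_1}\to\kappa:=\frac{\gamma_+}{1-\gamma}.\tag{2}$$
In particular, $\kappa_n/s$ is bounded, and $\kappa_nX_1$ is bounded in $L^{2+\delta}$. Minkowski's inequality yields
$$v_n:=n\mathrm E\psi(X_1)^2\sim m_2k,\qquad n\mathrm E|\psi(X_1)|^{2+\delta}=O(k).\tag{3}$$

We next write ER in complex form. Given real $x_j$, complex $u_j$ with $|u_j|=1$, and numbers $S_0\in\mathbb R$ and $S\in\mathbb C$, put $w_j:=(x_j)_+$ and $d_j:=a+\mathrm{Re}(\bar bu_j)$. For $(a,b)\in\mathbb R\times\mathbb C$, define
$$\mathcal M(a,b):=\sum_j\big\{\tfrac12(x_j-d_j)_+^2+w_jd_j\big\}+\tfrac12\kappa_nk\big(a^2+\tfrac12|b|^2\big)-S_0a-\mathrm{Re}(\bar bS).$$
This function is strongly convex, so its minimizer is unique. Fix any center $\mu_0$. By orthogonality of the trigonometric regressors, the ER objective equals $2(2\alpha-1)s^2\mathcal M$ plus a constant when
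$$x_t=\frac{y_t-\mu_0}{s},\quad u_t=e^{i\omega_\nu t},\quad S_0=\sum_t\psi(x_t),\quad S=\sum_t\psi(x_t)u_t .\tag{4}$$
Here $a=(\beta_1-\mu_0)/s$ and $b=(\beta_2+i\beta_3)/s$. Thus $\mathrm{EP}_n=ns^2|b|^2/4$ at the minimizer.

Write
$$N:=\#\{j:x_j>0\},\quad A:=N+\kappa_nk,\quad V_1:=\sum_jw_j,\quad V:=\sum_jw_j^2,$$
$$U:=\sum_{x_j>0}u_j,\qquad H:=\sum_{x_j>0}u_j^2 .$$
Let $\varrho(x,d):=(x-d)_+-x_++d\,I(x>0)$. This function is 1-Lipschitz in $d$ and satisfies $0\le\varrho(x,d)\le|d|I(|x|\le|d|)$. With $R_l(a,b):=\sum_j\varrho(x_j,d_j)u_j^l$ for $l=0,1$, the minimizer solves
$$Aa=S_0-\mathrm{Re}(\bar bU)+R_0,\qquad\tfrac12Ab=S-aU-\tfrac12\bar bH+R_1.\tag{5}$$

**Lemma 1** (Linearization). *Let $M$ be fixed, $r\to0$ and $N/k\to1$. Suppose $|S_0|,|S|,|U|,|H|\le Mkr$ and $\#\{j:|x_j|\le10Mr\}=O(kr)$. For large $n$, $\mathcal M$ is $(k/3)$-strongly convex on the ball of radius $5Mr$ about the origin. Its minimizer is interior to this ball and satisfies*
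$$a=S_0/A+O(r^2),\qquad b=2S/A+O(r^2).$$

**Proof.** On the ball, $|d_j|\le10Mr$, so the terms with $x_j>10Mr$ are quadratic. Their total Hessian is $N\,\mathrm{diag}(1,\frac12,\frac12)+O(kr)$, and all other terms are convex. The gradient at the origin has norm at most $\sqrt2Mkr$. Hence the minimizer is within $3\sqrt2Mr$ of the origin. The terms $aU$, $\bar bU$, $\bar bH$, $R_0$ and $R_1$ in (5) are then $O(kr^2)$. ∎

**Lemma 2** (Exceedances). *Assume C1–C3, and let $x_t=(y_t-\hat\mu)/s$ and $h_0:=k^{-1/2}\log k$. There are events, determined by the order statistics and with probability tending to one, on which the following hold with nonrandom error bounds.*

*(a) $N\sim k$, $V_1\sim m_1k$, $V\sim m_2k$ and $\sum w_t^{2+\delta}=O(k)$.*

*(b) $c\Lambda\le D_n\le CLh^\delta$. If $\gamma<1/4$, then $D_n\sim m_4\Lambda/(4m_2^2)$.*

*(c) For some $k'\sim k$ and each $r\in\{h,h_0\}$, uniformly in $|z|\le r^{3/4}$,*
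$$N-\#\{t:x_t>z\}=k'z-\tfrac12\{1+\gamma+o(1)\}kz^2+O(\sqrt k\,r^{1/4}).$$

**Proof.** The function $a\mapsto\sum_t\psi(X_t-a)$ is $O_P(\sqrt k)$ at zero. With probability tending to one, its slope is at most $-k/2$ on a fixed neighborhood of zero. Therefore $(\hat\mu-\mu)/s=O_P(k^{-1/2})$. By uniform integrability, $k^{-1}\sum_t(X_t)_+^p\to m_p$ in probability when $p\gamma<1$. A shift of size $o_P(1)$ changes neither these limits nor the limit of $N/k$. This proves (a).

We have $p_t=\lambda w_t$, where $\lambda:=2\sqrt{L/V}\asymp h$. The power series of $I_0$ and the bound $I_0(p)\le e^p$ give, for $p\ge0$ and $0<\varepsilon\le2$,
$$\frac{p^2}4-\log I_0(p)\asymp\min(p^2,p^4),\qquad\frac{p^2}4-\log I_0(p)=\frac{p^4}{64}+O(p^{4+\varepsilon}).\tag{6}$$
By (a) and the Cauchy–Schwarz inequality, at least $ck$ of the $w_t$ exceed $c$. Together with $\min(p^2,p^4)\le p^{2+\delta}$, this gives the bounds in (b). For $\gamma<1/4$, use the second part of (6) with $(4+\varepsilon)\gamma<1$.

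For (c), expand $\Phi_n$ about $(\hat\mu-\mu)/s$ using (1). The interval $[-2r^{3/4},2r^{3/4}]$ contains an expected number $O(kr^{3/4})$ of the $X_t$. Conditioning on this count and applying the Dvoretzky–Kiefer–Wolfowitz inequality shows that the centered counts of all its subintervals are uniformly $O_P(\sqrt k\,r^{3/8})=o_P(\sqrt k\,r^{1/4})$. ∎

### A.2 Lemmas for Independent Phases

In this subsection, C3 holds and $k\le L^{20/\delta}$, so $h_0\le h$ for large $n$. Fix a nonrandom sequence of arrays $(x_j)$ satisfying Lemma 2(a)–(c). Write $D=D_n$, $B=B_n$ and $\mathcal D:=1+D$. Then $\Lambda=O(\mathcal D)$ and $\mathcal D=o(L)$.

Retain only the $n'\sim k$ points with $x_j>-h^{3/4}$. By (c), $\#\{j:|x_j|\le Cr\}=O(kr)$ for $r\in\{h,h_0\}$ and every fixed $C$. For angles $\theta=(\theta_j)$, set $u_j=e^{i\theta_j}$, $S_0=0$ and $S=\sum w_ju_j$. With $b$ taken from the minimizer of $\mathcal M$, define
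$$T(\theta):=\frac{A^2|b|^2}{4V},\qquad\mathcal E:=\{\theta:|S|,|U|,|H|\le Mkh\}.$$
Unless stated otherwise, the angles are independent and uniform. By Hoeffding's inequality, a sufficiently large constant $M$ makes $\Pr(\mathcal E^c)$ smaller than any prescribed power of $1/n$.

**Lemma 3** (Remainders). *Let $r\in\{h,h_0\}$ and fix $C_1$. Suppose the angles are independent, and those with $|x_j|\le2C_1r$ have densities $\{1+O(r^2)\}/(2\pi)$. There is a variable $\Xi_0\ge1$ with $\Pr(\Xi_0>y)\le Ce^{-cy^2}$ such that, uniformly in $|a|\le C_1r^2$ and $|b|\le C_1r$,*
$$R_0=\tfrac14k|b|^2+o(kr^2)+O(\sqrt k\,r^{5/4}\Xi_0),$$
$$R_1=\tfrac12kab-\tfrac1{16}(1+\gamma)k|b|^2b+o(kr^3)+O(\sqrt k\,r^{5/4}\Xi_0).$$

**Proof.** Since $\varrho(x,d)=\int_0^d\{I(x>0)-I(x>z)\}dz$, Lemma 2(c) gives, for $d=O(r)$,
$$\sum_j\varrho(x_j,d)=\tfrac12k'd^2-\tfrac16(1+\gamma)kd^3+o(kr^3)+O(\sqrt k\,r^{5/4}).$$
If $u$ is uniform on the circle and $d=a+\mathrm{Re}(\bar bu)$, then
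$$\mathrm Ed^2=a^2+\tfrac12|b|^2,\qquad\mathrm E(d^2u)=ab,\qquad\mathrm E(d^3u)=\tfrac38|b|^2b+\tfrac32a^2b .$$
This gives the stated expansions for $\mathrm ER_l$ under uniform angles. Only $O(kr)$ terms contribute, each of size $O(r)$. The permitted change of densities therefore alters the means by $O(kr^4)$.

At fixed $(a,b)$, Hoeffding's inequality gives
$$\Pr\big(|R_l-\mathrm ER_l|>y\sqrt k\,r^{5/4}\big)\le4\exp(-cy^2r^{-1/2}).$$
Take a union bound over a grid of mesh $r^3$, which has $O(r^{-5})$ points. As $R_l$ is $O(kr)$-Lipschitz, passing from the grid to all $(a,b)$ costs $O(kr^4)$. ∎

**Lemma 4** (Mean). $\mathrm E\min(T,k)=1+O(k^{-3/5})$.

**Proof.** Take $r=h_0$. Outside an event of probability $O(e^{-c\log^2k})$, we have $|S|,|U|,|H|\le kr$ and $\Xi_0\le\log k$. There, Lemmas 1 and 3 and equation (5) give
$$\tfrac12Ab=S-\bar SH/A+O(k^{-1/8}\log^3k).$$
Consequently $T<k$ and
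$$T=\frac{|S|^2}V-\frac{2\,\mathrm{Re}(\bar S^2H)}{AV}+O(k^{-3/5}).$$
Both displayed terms are always bounded by a power of $k$, so the exceptional event is negligible. Finally, $\mathrm E|S|^2=\mathrm E(\bar S^2H)=V$. ∎

**Lemma 5** (Tail). *For every sequence $z=O(\mathcal D)$,*
$$\Pr(T>L+z)=\exp\{-L-z+B+o(\mathcal D)\}.$$

**Proof.** We treat $\mathrm{Re}\,b$ by exponential tilting, in the manner of Bahadur and Ranga Rao (1960). We then recover $|b|$ by a form of Abel inversion.

*Step 1: the tilt.* Put
$$\beta:=\lambda V/A,\qquad\zeta:=\lambda\beta/2,\qquad Y:=\lambda\,\mathrm{Re}\,S-\zeta\,\mathrm{Re}\,H .$$
With $\sigma:=m_2/(1+\kappa)$, we have $\beta\sim\sigma\lambda$ and $k\lambda^4\sim16\Lambda/m_2^2$. Also $\sum p_j^2=4L$ and $\sum p_j^{2+\delta}=O(Lh^\delta)$.

Let $\varphi(p,y):=\log\mathrm E\exp(p\cos\theta_1+y\cos2\theta_1)$. This function is even in $p$. Its derivatives of each positive order are bounded, because they are cumulants of bounded variables. Taylor expansion therefore gives, for $p\ge0$,
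$$\varphi=\log I_0(p)+\tfrac18yp^2+\tfrac14y^2+O(|y|p^{2+\delta}+y^2p+|y|^3),$$
$$\varphi_p=\tfrac12p+O\{\min(p,p^3)+p|y|\},\qquad\varphi_y=O(p^2+|y|),$$
$$\varphi_{pp}=\tfrac12+O(p^\delta+|y|),\qquad\varphi_{py}=O(p).$$
The cumulant generating function of $Y$ is $K(\vartheta)=\sum_{x_j>0}\varphi(\vartheta p_j,-\vartheta\zeta)$. Summing these expansions and using (6), we obtain
$$K(1)=L-D+c_2\Lambda+o(\Lambda),\qquad K'(1)=2L+O(D),\qquad K''(\vartheta)\sim2L,\tag{7}$$
uniformly in $0\le\vartheta\le2$, where $c_2:=(\sigma^2-\sigma m_2)/m_2^2$.

For $\vartheta=1+O(\mathcal D/L)$, let $Q_\vartheta$ have density $e^{\vartheta Y-K(\vartheta)}$, and put $W:=Y-K'(\vartheta)$. The angles remain independent under $Q_\vartheta$. The $j$th summand of $Y$ has third absolute central moment $O(p_j^{2+\delta}+\zeta^3)$. This is immediate for $p_j\le1$. For $p_j>1$, the density of $\theta_j$ is at most $C\sqrt{p_j}\,e^{-cp_j\theta_j^2}$ on $[-\pi,\pi]$, so $p_j(1-\cos\theta_j)$ has a bounded third moment. By the Berry–Esseen theorem,
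$$\sup_y\big|Q_\vartheta(W\le y)-\Pr\{N(0,K''(\vartheta))\le y\}\big|=O(h^\delta L^{-1/2}).\tag{8}$$

*Step 2: expansion under the tilt.* The formulas for $\varphi_p$ and $\varphi_y$ show that the $Q_\vartheta$-means of $S$, $U$ and $H$ are, respectively,
$$\tfrac12\vartheta\lambda V+O(kh^{1+\delta}),\qquad\tfrac12\vartheta\lambda V_1+O(kh^{1+\delta}),\qquad O(kh^2).$$
Lemma 3 applies under $Q_\vartheta$ with $r=h$. Let $\Xi$ be $\Xi_0$ plus $k^{-1/2}$ times the sum of the absolute deviations of $S,U,H$ from these means. By Hoeffding's inequality, $Q_\vartheta(\Xi>y)\le Ce^{-cy^2}$. For large $M$, we also have $\{\Xi\le\log L\}\subset\mathcal E$.

Put $\chi:=h^\delta+\Xi/\sqrt L$. On $\mathcal E$, Lemma 1 gives $a=O(h^2)$ and $b=O(h)$, and
$$b=\beta+O(h\chi),\qquad U=\tfrac12\lambda V_1+O(kh\chi),\qquad H=O(kh^2+\sqrt k\,\Xi).$$
The first equation in (5) and Lemma 3 now give
$$a=a_0+O(h^2\chi)+o(h^2),\qquad a_0:=\frac{k\beta^2/4-\beta\lambda V_1/2}{A}.$$
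Let $\tau:=\frac12\lambda A\,\mathrm{Re}\,b$. The second equation in (5) becomes
$$\tau=Y+\lambda\Big\{\frac{a_0(k\beta-\lambda V_1)}2-\frac{(1+\gamma)k\beta^3}{16}\Big\}+o(\Lambda)+O\{\chi(\Lambda+\sqrt\Lambda\,\Xi)\}.$$
Since $\sqrt{\Lambda/L}=h$, the last term is $O\{h^\delta(\Lambda+\Xi^2)\}$. Hence there is a nonrandom $\varepsilon_n\to0$ such that, on $\mathcal E$ and uniformly in the stated range of $\vartheta$,
$$|\tau-Y-c_1\Lambda|\le\varepsilon_n\Lambda+Ch^\delta\Xi^2,\tag{9}$$
where
$$c_1:=\frac1{m_2^2}\Big\{\frac{2\sigma(\sigma-2m_1)(\sigma-m_1)}{1+\kappa}-(1+\gamma)\sigma^3\Big\}.$$

For $\gamma\le0$, we have $\sigma=m_2$, $\sigma-2m_1=2\gamma m_2$ and $\sigma-m_1=(1+2\gamma)m_2/2$. For $\gamma>0$, we have $1+\kappa=m_1$, $\sigma=2/(1-2\gamma)$, $\sigma-2m_1=\gamma m_2$ and $\sigma-m_1=m_2/2$. In both cases, substitution gives $c_1+c_2=\Delta_0(\gamma)$.

*Step 3: inversion.* Let $Z:=Ab\,I(\mathcal E)/(2\sqrt V)$. Rotating all angles rotates $b$ and preserves $\mathcal E$, so $Z$ is rotation invariant. For $x>0$,
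$$\Pi(x):=\mathrm E(|Z|^2-x)_+=4\,\mathrm E\Big[\mathrm{Re}Z\,\sqrt{(\mathrm{Re}Z)^2-x}\,;\ \mathrm{Re}Z>\sqrt x\Big].$$
Indeed, given $|Z|=R>\sqrt x$, substituting $y=\mathrm{Im}Z$ turns the right side into $(2/\pi)\int(R^2-x-y^2)_+^{1/2}dy=R^2-x$.

Take $x=L+z$ and $\tau_0:=2\sqrt{Lx}=2L+z+o(\mathcal D)$. Since $\tau=2\sqrt L\,\mathrm{Re}Z$ on $\mathcal E$,
$$L\,\Pi(x)=e^{K(\vartheta)-\vartheta K'(\vartheta)}\,\mathrm E_{Q_\vartheta}\big[e^{-\vartheta W}\Psi(\tau-\tau_0);\mathcal E\big].\tag{10}$$
Here $\Psi(y):=(\tau_0+y)\sqrt{y(2\tau_0+y)}$ for $y>0$, and $\Psi(y):=0$ otherwise. This function is nondecreasing.

The function $e^{-\vartheta y}\Psi(y)/(4L^{3/2})$ is log-concave on $y>0$ and bounded there by $Ce^{-y/2}$. Thus its total variation is bounded. It converges pointwise to $\sqrt y\,e^{-y}$. Integration by parts and (8) give
$$\mathrm E_{Q_\vartheta}[e^{-\vartheta W}\Psi(W)]\sim4L^{3/2}\,\frac{\Gamma(3/2)}{\sqrt{4\pi L}}=L.\tag{11}$$

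Let $e_n:=\varepsilon_n\Lambda+Ch^\delta\log^2L$. Then $e_n=o(\mathcal D)$: either $h\le L^{-1/4}$, or else $\mathcal D\ge c\Lambda\ge c\sqrt L$. By (7), we can choose $\vartheta_\pm=1+O(\mathcal D/L)$ with
$$K'(\vartheta_\pm)=\tau_0-c_1\Lambda\pm e_n .$$
For both choices,
$$K(\vartheta)-\vartheta K'(\vartheta)=K(1)-K'(\vartheta)+O(\mathcal D^2/L)=-L-z+B+o(\mathcal D).$$

On $\{\Xi\le\log L\}$, (9) gives $\tau-\tau_0\ge W$ for $\vartheta_+$, and $\tau-\tau_0\le W$ for $\vartheta_-$. On the complement, the integrands in (10) and (11) are at most $CL^{3/2}\exp(Ch^\delta\Xi^2)$. The complement therefore contributes $O(L^{3/2}e^{-c\log^2L})=o(1)$. Using $\vartheta_+$ for the lower bound and $\vartheta_-$ for the upper bound, we conclude that
$$\Pi(L+z)=\exp\{-L-z+B+o(\mathcal D)\}.$$

*Step 4: the tail probability.* Since $\Pi(x)=\int_x^\infty\Pr(|Z|^2>y)dy$, every $\varepsilon>0$ satisfies
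$$\frac{\Pi(x)-\Pi(x+\varepsilon)}\varepsilon\le\Pr(|Z|^2>x)\le\frac{\Pi(x-\varepsilon)-\Pi(x)}\varepsilon .$$
By passing to subsequences, assume that $D$ is bounded or tends to infinity. In the first case, let $n\to\infty$ and then $\varepsilon\to0$. In the second, take $\varepsilon=D$ on the left and $\varepsilon=1$ on the right. Finally, $T=|Z|^2$ on $\mathcal E$, and $\Pr(\mathcal E^c)\le n^{-2}$ is negligible because $\mathcal D=o(L)$. ∎

### A.3 Proof of Theorem 1

Use (4) with $\mu_0=\mu$. At each frequency, $S_0,S,U,H$ have mean zero and variance $O(k)$. By (1), Lemma 1 applies with $r=k^{-3/8}$, with probability tending to one. Hence
$$\frac{(1+\kappa_n)k\,b}{2\sqrt{v_n}}=\frac S{\sqrt{v_n}}+o_P(1).$$
Since $g(\alpha)=ns^2v_n/\{(1+\kappa_n)k\}^2$, the squared modulus of the left side is $\mathrm{EP}_n/g(\alpha)$. Across the $\ell$ frequencies, the real and imaginary parts of $S/\sqrt{v_n}$ are uncorrelated and have variance $1/2$. By (3) and Lyapunov's theorem, they are jointly asymptotically normal. ∎

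### A.4 Proof of Theorem 2

The last assertion follows from Lemma 2(b) and the formulas for $m_2$ and $m_4$. For the first, it suffices, by passing to subsequences, to consider two cases.

**Case 1: $k\ge L^{20/\delta}$.** Lemma 2(b) gives $B_n=o_P(1)$, so we must show $G_n\xrightarrow DG$. Like Cerovecki et al. (2022), we use a high-dimensional central limit theorem.

Consider $n$ independent centered vectors in $\mathbb R^p$. Suppose their coordinates are bounded by $b_n\ge1$ and each coordinate has average variance $1/2$. Proposition 2.1 of Chernozhukov et al. (2017) compares $n^{-1/2}$ times their sum with the Gaussian vector of the same covariance. The probabilities of any hyperrectangle differ by at most $C\{b_n^2\log^7(pn)/n\}^{1/6}$.

Use (4) with $\mu_0=\mu$, and put $\xi_t:=\psi(X_t)/\sqrt{v_n}$. By (3), $n\mathrm E|\xi_1|^{2+\delta}=O(L^{-10})$. Truncation at $L^{-4}$ changes no term with probability tending to one, and it changes the total variance by $O(L^{-9})$. Recentering does not affect sums at the Fourier frequencies. We may therefore treat the $\xi_t$ as centered, with variance $1/n$ and $|\xi_t|\le3L^{-4}$.

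Apply the quoted result to the coordinates $\sqrt n\,\xi_t\cos(\omega_\nu t-2\pi j/n)$, for $\nu\le q$ and $j\le n$. The error is $O(L^{-1/6})$. Maximizing over $j$ recovers $|\sum_t\xi_te^{i\omega_\nu t}|$ up to a factor $1+O(n^{-2})$. For Gaussian $\xi_t$, the squares of these moduli are independent standard exponential variables. Hence
$$\max_\nu|S_\nu|^2/v_n-L\xrightarrow DG .$$
Parseval's identity and $\mathrm{Var}(\sum\xi_t^2)=O(L^{-8})$ give $q^{-1}\sum_\nu|S_\nu|^2/v_n=1+o_P(1/L)$.

By Bernstein's inequality, $|U|,|H|\le Mkh$ at all frequencies with probability tending to one. Lemma 1 with $r=h$ then gives, uniformly in $\nu$,
$$\frac{A^2|b_\nu|^2}{4v_n}=\frac{|S_\nu|^2}{v_n}+O_P(L^{3/2}k^{-1/2}).$$
The error is $o_P(1/L)$, which completes Case 1.

**Case 2: $k\le L^{20/\delta}$.** Use (4) with $\mu_0=\hat\mu$, so that $S_0=0$. Condition on the order statistics, restricted to the events of Lemma 2.

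The times $t_1,\ldots,t_{n'}$ of the retained observations are a uniform sample without replacement. Since $n'^2/n\to0$, any event has at most twice its probability under sampling with replacement. Put $\theta^{(\nu)}:=(\omega_\nu t_j)_j$. For uniform $t$, both $e^{i\omega_\nu t}$ and $e^{2i\omega_\nu t}$ have mean zero. Hoeffding's inequality therefore gives, for any fixed $\ell$ and large enough $M$,
$$\Pr(\theta^{(\nu)}\notin\mathcal E)\le n^{-\ell-1}.\tag{12}$$

*Step 1: rounding.* Divide the circle into $m:=\lceil k\rceil^3$ equal arcs. Let $T^\sharp(\theta)$ be $\min(T,k)$, evaluated after moving each angle to the start of its arc. Put $T_\nu^\sharp:=T^\sharp(\theta^{(\nu)})$.

Suppose $\theta\in\mathcal E$. Move each angle by at most $2\pi/m$, and add to $S$ a number of modulus at most $k/m$. Lemma 1 applies to both problems with $r=h$ and constant $2M$. Their gradients differ by $O(k/m)$ on its ball. By strong convexity, their minimizers differ by $O(1/m)$. Thus $T=O(L)<k$, and $T$ changes by $O(kh/m)=o(k^{-2})$. In particular,
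$$|T-T^\sharp|=o(k^{-2})\quad\text{on }\mathcal E.\tag{13}$$

In the actual ER problem, the discarded observations contribute nothing to the first sum in $\mathcal M$ on this ball. Also, $S$ differs from $\sum w_tu_t$ by
$$k\,\frac{\kappa_n}s\,\frac1n\sum_ty_te^{i\omega_\nu t}.$$
Truncating $y_t$ at $n^{1/4}$ and using Hoeffding's inequality shows that this is $O_P(kn^{-1/5})=o_P(k/m)$, unconditionally and uniformly in $\nu$. Hence, with probability tending to one,
$$\max_\nu\Big|\frac{A^2}{ns^2V}\mathrm{EP}_n(\omega_\nu,\alpha)-T^\sharp_\nu\Big|\le k^{-2}.\tag{14}$$

*Step 2: most frequencies are nearly independent.* Fix $\ell$ and put $\eta:=1/(2\ell+2)$. Call a tuple $(\nu_1,\ldots,\nu_\ell)$ of distinct indices *free* if $\sum_lj_l\nu_l\not\equiv0\pmod n$ for all integer vectors with $0<\max_l|j_l|\le n^\eta$. Each such congruence has at most $n^{\ell-1+\eta}$ solutions. Therefore only $O(n^{\ell-1/2})$ tuples are not free.

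We use the following case of the Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21). If the exponential sums of a finite sequence in $[0,1)^\ell$ vanish at all nonzero integer vectors of maximum norm at most $R$, then the proportion of points in any box differs from its volume by $O(1/R)$.

For a free tuple, each product of $\ell$ arcs thus contains $(\omega_{\nu_l}t)_{l\le\ell}$ for $nm^{-\ell}\{1+O(m^\ell n^{-\eta})\}$ values of $t$. Every prescribed assignment of $t_1,\ldots,t_{n'}$ to these cells consequently has probability
$$m^{-\ell n'}\{1+O(n'm^\ell n^{-\eta})\}.$$
Both $m$ and $n'$ are bounded by powers of $L$. So the law of $(T^\sharp_{\nu_l})_{l\le\ell}$ has density $1+O(n^{-\eta/2})$ with respect to the law of $\ell$ independent copies of $T^\sharp$.

*Step 3: the remaining tuples.* Let $z=O(\mathcal D)$. Every tuple of distinct indices satisfies
$$\Pr\Big(\min_lT^\sharp_{\nu_l}>L+z\Big)\le n^{-\ell+o(1)}.\tag{15}$$
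To prove this, use (12) to restrict attention to $\mathcal E$. There, Lemma 1 and (13) show that the event forces $|\sum_jp_je^{i\omega_{\nu_l}t_j}|\ge\{2-o(1)\}L$ for each $l$. Hence, for some phases $\phi_l$ from a grid of $\lceil L\rceil$ equally spaced points,
$$\sum_jp_jf(t_j)\ge\{2-o(1)\}\ell L,\qquad f(t):=\sum_l\cos(\omega_{\nu_l}t-\phi_l).$$
For uniform $t$, $f(t)$ is bounded and has mean zero and variance $\ell/2$. Therefore $\log\mathrm Ee^{pf(t)}\le\ell p^2/4+Cp^{2+\delta}$ for all $p\ge0$. Under sampling with replacement, the last sum thus has exponential moment at most $e^{\ell L+o(L)}$. Markov's inequality and a union bound over the phases prove (15).

*Step 4: maximum and average.* Let $\mathcal N$ count the indices with $T^\sharp_\nu>L+z$. By Lemma 5 and (13),
$$\varpi_n:=q\Pr(T^\sharp>L+z)=\exp\{B-z+o(\mathcal D)\}.$$
By Steps 2 and 3, the $\ell$th factorial moment of $\mathcal N$ is $\{1+o(1)\}\varpi_n^\ell+o(1)$. If $\varpi_n$ converges, $\mathcal N$ is therefore asymptotically Poisson. If $\varpi_n\to\infty$, Chebyshev's inequality gives $\Pr(\mathcal N=0)\to0$. In all cases,
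$$\Pr\Big(\max_\nu T^\sharp_\nu\le L+z\Big)=e^{-\varpi_n}+o(1).\tag{16}$$

Step 2 with $\ell=1,2$ shows that $q^{-1}\sum_\nu T_\nu^\sharp$ has mean $\mathrm ET^\sharp+O(n^{-c})$ and variance $O(n^{-c})$. By Lemma 4 and (13), this average is $1+O_P(k^{-3/5})$. Dividing the maximum by it causes a change of
$$O_P(Lk^{-3/5})=O_P(\sqrt\Lambda\,k^{-1/10})=o_P(\mathcal D).$$

Let $G_n^\sharp$ be the standardized Fisher statistic of the $T_\nu^\sharp$. Along a subsequence on which $D$ is bounded, (16) gives $G_n^\sharp-B\xrightarrow DG$. Along a subsequence on which $D\to\infty$, taking $z=B\pm\varepsilon D$ gives $G_n^\sharp=B+o_P(D)$.

In the latter case, $|B|\ge cD$. For $\gamma<1/4$, this follows from Lemma 2(b) and $\Delta(\gamma)\ne0$. For $\gamma\ge1/4$, it follows from $\Delta_0(\gamma)<0$. In both cases, therefore,
$$\Pr(G_n^\sharp\le z\mid\text{order statistics})-\exp(-e^{B_n-z})\to0$$
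for every fixed $z$.

This holds along every sequence of arrays chosen from the events of Lemma 2, so we may average over the order statistics. By (14), $G_n-G_n^\sharp=o_P(1)$. The functions $z\mapsto\mathrm E\exp(-e^{B_n-z})$ are uniformly Lipschitz, and the theorem follows. ∎

### A.5 Proof of Theorem 3

Theorem 2 and the convergence of the critical value give
$$\pi_n=1-\mathrm E\big\{(1-\pi_0)^{\exp B_n}\big\}+o(1).\tag{17}$$
Also $J_n\ge c\Lambda$, because $n\Pr(X_1>c)\ge ck$. Thus $J_n\to0$ implies $k/L^2\to\infty$.

Suppose $\gamma<1/4$. Uniform integrability gives $J_n\sim m_4\Lambda$, while $B_n=\{\Delta(\gamma)+o_P(1)\}\Lambda$ with $\Delta(\gamma)\ne0$. All assertions follow from Theorem 2 and (17), by passing to subsequences on which $\Lambda$ converges in $[0,\infty]$.

Suppose $\gamma\ge1/4$. By Lemma 2(b), $-CD_n\le B_n\le-D_n$ with probability tending to one. Hence each of $G_n\xrightarrow DG$ and $\pi_n\to\pi_0$ is equivalent to $D_n=o_P(1)$. Moreover, $\pi_n\to0$ if $D_n\to\infty$ in probability. Define
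$$D_n':=\sum_t\min\{(hX_t)_+^2,(hX_t)_+^4\}.$$
The differences $w_t-(X_t)_+$ are uniformly $o_P(1)$, and only $O_P(k)$ of them are nonzero. By (6), each of $D_n$ and $D_n'$ is at most a constant times the other, plus $o_P(\Lambda)$. Both exceed $c\Lambda$ with probability tending to one, so $D_n\asymp D_n'$ with probability tending to one.

Finally, $D_n'$ is a sum of independent nonnegative variables whose truncations at one have total mean $J_n$. It therefore tends to zero in probability if and only if $J_n\to0$, and it tends to infinity in probability if $J_n\to\infty$. ∎
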